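# Reconfiguring a smartgrid network one link at a time: complexity and transient overload for tree topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Barth, Mautor, Watel and Weisser, a distribution network is configured by orienting its links, and each node draws equally on its suppliers. On a tree, an orientation minimizing the maximum load of the sources can be computed in polynomial time. We ask whether a new orientation can be *reached* from the one in service when the links are reversed one at a time.

We show that deciding whether this is possible without overload is PSPACE-complete, even on trees of radius 3 with no switch, polynomially bounded data and a single node of degree greater than 5. On the same trees, it is PSPACE-complete to decide whether the maximum load can be safely decreased at all, a safe transition may need $2^{\Omega(\sqrt{|T|})}$ reversals, and the least achievable peak load has no FPTAS unless P = PSPACE.

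On the positive side, any two feasible orientations of a tree of maximum degree $\Delta$ are joined by a shortest transition that exceeds no capacity by a factor greater than $(3\Delta-1)/2$. It can be computed in polynomial time. A factor $\Delta/2$ is sometimes necessary.

*Complexity, Reconfiguration, Approximability, Electrical network flow, Tree topology*

## 1 Introduction

Productions and demands in a smartgrid change over time, so its configuration has to be revised regularly. The network stays in service during a revision. If the operations are carried out one after another, every intermediate configuration has to supply the consumers, and any of them may overload a source.

Barth et al. [1, 2, 3] model a configuration as an orientation of the links. The orientation determines the flow, because the power called by a node is shared equally among its entering arcs. The existence of a feasible orientation is NP-complete in general graphs [1] and polynomial in trees [2]. The paper [3] studies load balancing in trees. It proves that minimizing the maximum load is polynomial. It also proves that two other balancing objectives are NP-hard, but can be approximated within any additive error by rounding the flow. These results concern a single configuration, although their motivation is a network that is reconfigured dynamically.

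This paper studies the passage from one configuration to the next. *Can a tree be brought from one feasible orientation to another, one link at a time, without overload? If not, how much overload is needed?* To our knowledge, neither question has been considered in this model.

Similar questions have been asked in other models. Ito et al. [9] prove that reassigning customers to power stations one at a time, in a general bipartite graph, is PSPACE-complete. Reversing edges under local weight constraints is the constraint logic of Hearn and Demaine [7]. It remains PSPACE-complete for some constant bandwidth, as van der Zanden [14] showed by building on work of Wrochna [13]. These constructions use graphs with many cycles, whereas two parts of a tree interact through a single edge. For the rerouting of unsplittable flows, Henzinger et al. [8] show that doubling the capacities always suffices. Morsy et al. [10] compute transitions between topologies under the AC power flow equations.

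We prove that the first question is PSPACE-complete on trees of radius 3 with polynomially bounded data. So is the question of whether any orientation with a smaller maximum load can be safely reached, although an optimal orientation can be computed in polynomial time. The same reduction gives instances in which all safe transitions are exponentially long, and it rules out an FPTAS for the peak load unless P = PSPACE. It uses one node of unbounded degree.

For the second question, we show that the worst-case overload factor on trees of maximum degree $\Delta\ge3$ lies between $\Delta/2$ and $(3\Delta-1)/2$. Thus no constant factor suffices for all trees, in contrast with [8]. However, the factor does not grow with the size of the tree or with the heterogeneity of its sources. For instance, in a tree of maximum degree 3, two orientations using at most a quarter of each capacity are always joined by a safe transition.

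Section 2 gives the model and the problems. Sections 3 and 4 contain the hardness results, and Section 5 the algorithm.

## 2 Model

We use the model of [3]. The network is a tree $T=(V,E)$ with $|T|$ nodes, partitioned into *sources* $S$, *switches* $W$ and *sinks* $P$. A source $s$ has a production $Prod(s)\in\mathbb N^*$, a switch $w$ has a capacity $Cap(w)\in\mathbb N$, and a sink $p$ has a power $Pow(p)\in\mathbb N$. We set $Pow(v)=0$ for $v\notin P$. Nodes of every type may be internal.

### 2.1 Flow and feasible orientations

If an orientation $\mathcal O$ contains the arc $(u,v)$, we say that $u$ *supplies* $v$ and that $v$ is a *customer* of $u$. Let $\delta_{\mathcal O}(v)$ be the number of suppliers of $v$, plus one if $v$ is a source.

**Definition 1.** An orientation $\mathcal O$ is *admissible* if $\delta_{\mathcal O}(v)>0$ for all $v$. This is the demand constraint of [3]. The power called by $v$ and the flow on each arc entering $v$ are then
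$$C_{\mathcal O}(v)=Pow(v)+\sum_{v'\text{ customer of }v}F_{\mathcal O}(v'),\qquad F_{\mathcal O}(v)=\frac{C_{\mathcal O}(v)}{\delta_{\mathcal O}(v)} .$$
An admissible orientation is *$\lambda$-feasible* if $F_{\mathcal O}(s)\le\lambda\, Prod(s)$ for all $s\in S$ and $C_{\mathcal O}(w)\le\lambda\, Cap(w)$ for all $w\in W$. It is *feasible* if it is 1-feasible. The *load* of a source $s$ is $F_{\mathcal O}(s)/Prod(s)$, and $M(\mathcal O)$ is the maximum load.

We omit the index $\mathcal O$ when it is clear. Unfolding the definition gives
$$F(v)=\sum_{(v_0,\dots,v_t)}\frac{Pow(v_t)}{\delta(v_0)\cdots\delta(v_t)},\tag{1}$$
where the sum runs over the directed paths starting at $v_0=v$, with $t\ge0$.

Given an edge $[u,v]$, let $T_u$ and $T_v$ be the components of $T\setminus[u,v]$ containing $u$ and $v$. The next lemma is the observation behind the semi-orientations of [3].

**Lemma 1.** *Let $(u,v)$ be an arc of an admissible orientation. The values of $F$ and $C$ on $T_v$ depend only on the orientation of $T_v$. Each value of $F$ or $C$ on $T_u$ has the form $\alpha+\beta F(v)$, where $\alpha,\beta\ge0$ depend only on the orientation of $T_u$.*

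*Proof.* Use (1). A directed path starting in $T_v$ stays in $T_v$. A directed path starting in $T_u$ either stays in $T_u$ or ends with a path starting at $v$. ∎

### 2.2 Transition version

**Definition 2.** A *transition* from $\mathcal A$ to $\mathcal B$ is a sequence of admissible orientations, starting with $\mathcal A$ and ending with $\mathcal B$, in which consecutive orientations differ on one edge. Its *peak* is the least $\lambda\ge0$ such that all its orientations are $\lambda$-feasible, or $+\infty$ if there is none. It is *safe* if its peak is at most 1.

**Example 1.** Let $\Delta\ge3$. A source $s$ with production $\Delta$ is adjacent to a sink with power $\Delta$ and to $\Delta-1$ small sources with production 1. In $\mathcal A$, the source $s$ supplies all its neighbors, and $F(s)=\Delta$. In $\mathcal B$, all the small sources supply $s$, and $F(s)=1$. Both orientations are feasible. Every transition between them contains an orientation in which exactly one small source supplies $s$. The load of that source is then $\Delta/2$.

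**Problem 1 (SAFE).** Given a tree network and two feasible orientations $\mathcal A$ and $\mathcal B$, is there a safe transition from $\mathcal A$ to $\mathcal B$?

**Problem 2 (IMPROVE).** Given a tree network and a feasible orientation $\mathcal A$, is there a safe transition from $\mathcal A$ to some $\mathcal B$ with $M(\mathcal B)<M(\mathcal A)$?

**Problem 3 (min-Peak).** Given a tree network and two feasible orientations $\mathcal A$ and $\mathcal B$, minimize the peak of a transition from $\mathcal A$ to $\mathcal B$.

## 3 Complexity of SAFE and IMPROVE

We call a network *restricted* if it is a tree of radius at most 3 with no switch, at most one of its nodes has degree greater than 5, and its powers and productions are written in unary.

**Theorem 1.** *SAFE is PSPACE-complete, even on restricted networks.*

*Proof.* A transition can be guessed one orientation at a time, so the problem is in PSPACE by Savitch's theorem [11]. For hardness, we reduce from the PSPACE-complete problem [12] of deciding whether a formula
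$$\Phi=Q_1x_1\cdots Q_nx_n\,\psi$$
is true, where $Q_i\in\{\exists,\forall\}$ and $\psi$ is a conjunction of $m\ge1$ nonempty clauses.

The proof has four steps. We encode $\Phi$ in a game on intervals, describe a gadget for each interval, assemble the gadgets, and show that safe transitions correspond to plays of the game.

#### Encode the formula with intervals

An *interval game* has $N$ items. Item $j$ has a weight $\omega_j\in\{1,2\}$, an interval $[\ell_j,r_j]$, a *test point* $\pi_j$ and a *quota* $\kappa_j\in\mathbb N$. The numbers $\ell_j,r_j,\pi_j$ are integers between 3 and some bound $H$. We require that
$$c_j:=\sum_{j'\ne j,\ \ell_{j'}\le\pi_j}\omega_{j'}\;-\;\kappa_j\;\ge\;0 .$$
Note that $c_j\le2N$. A *position* is a set of items, which are called *active*. A move toggles one item $j$, that is, activates or deactivates it. The move is allowed if both of the following conditions hold.

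* **(G1)** No active item $j'\ne j$ has $r_{j'}<\pi_j$.
* **(G2)** The active items $j'\neq j$ with $\ell_{j'}\le\pi_j$ have total weight at least $\kappa_j$. Equivalently, the inactive items $j'\neq j$ with $\ell_{j'}\le\pi_j$ have total weight at most $c_j$.

Thus an active interval lying to the left of the test point blocks the move, and one containing the test point counts toward the quota. A *play* is a sequence of allowed moves. The reverse of a play is a play.

The encoding below follows the general pattern of the hardness proofs for pebble games [5, 6], and erases intermediate results as in Bennett's reversible computation [4].

**Fact 1.** *We can build in polynomial time an interval game, with $N$ and $H$ linear in the size of $\Phi$, and an item $o$ of weight 1, such that:*

* *(a) if $\Phi$ is true, some play leads from $\emptyset$ to $\{o\}$;*
* *(b) if a play starting from $\emptyset$ activates $o$, then $\Phi$ is true. If moreover all the quantifiers are universal, this play has at least $2^n$ moves.*

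*Proof.* We first define a circuit. Its *inputs* are the $2n$ literals. Its *gates* are as follows.

* Each clause is a gate with threshold 1 and a wire from each of its literals.
* The gate $G_n$ has threshold $m$ and a wire from each clause.
* For $1\le i\le n$, the gates $G_i^1$ and $G_i^0$ have threshold 2. Each has a wire from $G_i$. The first also has a wire from $x_i$, and the second a wire from $\neg x_i$.
* For $1\le i\le n$, the gate $G_{i-1}$ has wires from $G_i^0$ and $G_i^1$. Its threshold is 1 if $Q_i=\exists$ and 2 if $Q_i=\forall$.
* An output gate has one wire, called $o$, from $G_0$.

The clauses have *rank* $n$, the gates $G_i,G_i^0,G_i^1$ have rank $i$, and the output has rank 0.

Place $x_i$ at the point $3i$ and $\neg x_i$ at $3i+1$. Starting from $3n+3$, place the gates at consecutive integers in the order
$$\text{clauses},\ G_n,\ G_n^0,\ G_n^1,\ G_{n-1},\ \dots,\ G_1,\ G_1^0,\ G_1^1,\ G_0,\ \text{output},$$
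except that two integers are skipped after each $G_i^1$. Let $e_i$ be the point of $G_i^1$, and let $H$ be the point of the output.

Each variable $x_i$ gives three items with quota 0:

| item | weight | interval | test point |
|---|---|---|---|
| $t_i$ | 1 | $[3i,\ e_i+1]$ | $e_i+2$ |
| $f_i$ | 2 | $[3i+1,\ e_i]$ | $e_i+2$ |
| $t_i'$ | 1 | $[3i+2,\ e_i]$ | $e_i+1$ |

Each wire from $g$ to $g'$ is an item of weight 1. Its interval is the single point of $g'$, and its test point is the point of $g$. Its quota is $2i-1$ if $g=x_i$, and $2i$ if $g=\neg x_i$. If $g$ is a gate of rank $i$, its quota is $2i$ plus the threshold of $g$.

The items whose interval contains the point of $g$ are:

* the items of $x_1,\dots,x_{i-1}$ and $t_i$, if $g=x_i$;
* the same items and $f_i$, if $g=\neg x_i$;
* the items of $x_1,\dots,x_i$ and the wires entering $g$, if $g$ is a gate of rank $i$.

In particular $c_j\ge0$ for every item $j$.

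*Proof of (b).* Fix a play starting from $\emptyset$. By (G1), $f_i$ is never active together with $t_i$ or $t_i'$. So the active items of each variable weigh at most 2. The quotas therefore have the following effect. Toggling a wire leaving $x_i$ requires $t_i$ to be active, and toggling a wire leaving $\neg x_i$ requires $f_i$ to be active. Toggling a wire leaving a gate requires the number of active wires entering that gate to reach its threshold.

An assignment of $x_1,\dots,x_n$ is *compatible* with a position if $x_i=1$ whenever $t_i$ is active, and $x_i=0$ whenever $f_i$ is active. Every position of the play has a compatible assignment. Let $U$ be the set of assignments that satisfy $\psi$ and are the only assignment compatible with some position of the play. Let $\varphi_n$ be the indicator function of $U$, and let $\varphi_{i-1}=Q_ix_i\,\varphi_i$.

We give each wire a *meaning*. A wire leaving a literal or a clause means that literal or clause. A wire leaving $G_i$ means $\varphi_i$. A wire leaving $G_i^b$ means $\varphi_i$ with $x_i$ replaced by $b$. The meaning of a wire entering a gate of rank $i$ depends only on $x_1,\dots,x_i$.

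We show by induction along the play that *every compatible assignment satisfies the meaning of every active wire*. Only two kinds of moves need checking.

The first is the deactivation of $t_i$ or $f_i$. By (G1), all active wires then enter gates of rank less than $i$. Their meanings do not depend on $x_i$, so the property is preserved.

The second is the activation of a wire leaving some $g$. If $g\ne G_n$, the property follows from the effect of the quotas and the definition of the meanings. If $g=G_n$, the quota $2n+m$ forces all $m$ entering wires to be active and every variable to have active weight 2. Hence there is exactly one compatible assignment, and it satisfies $\psi$. It thus belongs to $U$, as required.

If $o$ is activated, then $\varphi_0$ is true. Since $\varphi_n$ implies $\psi$, the formula $\Phi$ is true. If all the quantifiers are universal, then $|U|=2^n$, so the play visits at least $2^n$ nonempty positions.

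*Proof of (a).* We say that $x_i$ is *set* to 1 if its active items are $t_i$ and $t'_i$, and set to 0 if its only active item is $f_i$. Let $\psi_i=Q_{i+1}x_{i+1}\cdots Q_nx_n\,\psi$. Given values of $x_1,\dots,x_i$, call $G_i$ *true* if $\psi_i$ holds, and call $G_i^b$ true if in addition $x_i=b$. For literals and clauses, truth has its usual sense.

We prove the following claim by induction on the point of a gate $g$ of rank $i$, other than the output. Suppose that:

* $x_1,\dots,x_i$ are set to values making $g$ true;
* the items of the other variables are inactive;
* all wires entering $g$ or a gate to its left are inactive.

Then, for every wire leaving $g$, there is a play whose only net effect is to toggle this wire.

Since $g$ is true, we can choose as many wires entering $g$ as its threshold, each of one of the following three kinds. Each of them can be toggled with no other net effect, whichever wires entering $g$ or gates to its right are active.

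* *A wire from a true literal.* It can be toggled in one move, because its quota is met and no interval ends before $3n+3$.
* *A wire from a true gate of rank $i$.* Apply the induction hypothesis.
* *When $g=G_i$ with $i<n$, a wire from $G_{i+1}^b$ such that $\psi_{i+1}$ holds for $x_{i+1}=b$.* Set $x_{i+1}$ to $b$, by activating either $f_{i+1}$, or $t_{i+1}$ and then $t'_{i+1}$. Apply the induction hypothesis, and then undo the setting. These moves are allowed because all other active intervals end after $e_{i+1}+2$.

Activate the chosen wires, toggle the desired wire, and deactivate the chosen wires. This proves the claim. The case $g=G_0$ gives (a). ∎

#### A gadget for each item

Let $D=12N(H+N)$. For an item $j$, define the following numbers.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $y_k$ | $\omega_j-1$ | $3H$ | $(\pi_j-\frac32)D$ | $6HD$ |
| $\theta_k$ | $\ell_j-1$ | $0$ | $1+c_j/D$ | $r_j$ |

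Set $I_k=(5-k)y_k$ and $\tau_k=(I_k+\theta_k)/(4-k)$. Since $3\le\pi_j\le H$ and $D\ge12H$, both sequences are increasing, and
$$\tau_0\le H<\frac{I_2-I_1}{5},\qquad \tau_2\le\frac32HD<\frac{I_3-I_2}{5}.\tag{2}$$

The gadget of $j$ contains a source $u$ adjacent to three sources $v_1,v_2,v_3$. Each of these four sources has a pendant sink.

* The source $u$ has production $\tau_3$, and its sink has power $I_0$.
* The source $v_k$ has production $2(I_k-I_{k-1})+\tau_{k-1}$, and its sink has power $2(I_k-I_{k-1})$.

The node $u$ is also adjacent to a node $h$ outside the gadget. The gadget *draws* if $h$ supplies $u$, and it *feeds* otherwise. It is at *level* $k\in\{0,1,2,3\}$ if $u$ supplies $v_1,\dots,v_k$ and is supplied by $v_{k+1},\dots,v_3$.

**Fact 2.** *In an admissible orientation, the capacity constraints of the gadget hold if and only if it is at some level $k$ and either it draws, or it feeds and $F(h)\le\theta_k$. If it draws at level $k$, then $F(u)=y_k$.*

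*Proof.* Each pendant sink is supplied by its neighbor. If $u$ supplies $v_k$, then $F(v_k)=I_k-I_{k-1}$ and the load of $v_k$ is less than $1/2$. If $v_k$ supplies $u$, the constraint of $v_k$ reads $F(u)\le\tau_{k-1}$.

Suppose that the gadget is at no level. Then $v_a$ supplies $u$ and $u$ supplies $v_b$ for some $a<b$. As $\delta(u)\le5$, (2) gives $F(u)\ge(I_b-I_{b-1})/5>\tau_{b-2}\ge\tau_{a-1}$. So $v_a$ is overloaded.

At level $k$, the constraints reduce to $F(u)\le\tau_k$. If the gadget draws, then $F(u)=I_k/(5-k)=y_k<\tau_k$. If it feeds, then $F(u)=(I_k+F(h))/(4-k)$, which is at most $\tau_k$ exactly when $F(h)\le\theta_k$. ∎

#### Build the network

The node $h$ is a sink with power $D+N$. It is adjacent to the $N$ gadgets and to $D$ leaves, which are *auxiliary* sources with production $H$. The tree has $1+D+8N$ nodes and radius 3, and only $h$ has degree greater than 5. In every admissible orientation,
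$$F(h)=\frac{D+N+\sum_{\text{drawing gadgets}}F(u)}{\delta(h)},\qquad \delta(h)\le D+N.\tag{3}$$

Consider a feasible orientation. By (3) we have $F(h)\ge1$, so no gadget feeds at level 1. The node $h$ has a supplier and all the $\theta_k$ are at most $H$, so $F(h)\le H$. Hence no gadget draws at level 3, since (3) would then give $F(h)>3H$.

Each gadget is therefore in one of six states. During a safe transition, it can only move along the path
$$\text{feed }0\ \leftrightarrow\ \text{draw }0\ \leftrightarrow\ \text{draw }1\ \leftrightarrow\ \text{draw }2\ \leftrightarrow\ \text{feed }2\ \leftrightarrow\ \text{feed }3 .$$

We declare an item active when its gadget is in state feed 2 or feed 3. Toggling an item thus means passing between draw 2 and feed 2. The first of these two states will enforce (G1), and the second (G2).

For a position $X$, let $\mathcal O_X$ be the orientation in which all auxiliary sources supply $h$, the gadgets of $X$ are in state feed 3, and the other gadgets are in state draw 0.

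#### Equivalence with the game

**Fact 3.** *Every $\mathcal O_X$ is feasible. If a move leads from $X$ to $X'$, there is a safe transition from $\mathcal O_X$ to $\mathcal O_{X'}$. Conversely, along a safe transition, every change of the set of active items is an allowed move.*

*Proof.* Suppose that all auxiliary sources supply $h$ and that all drawing gadgets are at level 0. Let $Z$ be the set of drawing items, and $\omega(Z)$ its weight. By (3),
$$F(h)=1+\frac{\omega(Z)}{D+N-|Z|}\le1+\frac{\omega(Z)}D\le2.\tag{4}$$
Since $\theta_0\ge2$ and $\theta_3\ge3$, such an orientation is feasible whenever all feeding gadgets are at level 0 or 3. In particular $\mathcal O_X$ is feasible.

Suppose now that activating $j$ is allowed at $X$. Starting from $\mathcal O_X$, perform the following steps.

1. Move every inactive $j'\ne j$ with $\ell_{j'}>\pi_j$ to feed 0. This is safe by (4). With (G1), every feeding gadget now accepts $F(h)\le\pi_j$, and so do the auxiliary sources. By (G2), the drawing items other than $j$ weigh at most $c_j$.
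2. Move $j$ to draw 1 and then to draw 2. This is safe because (3) gives $F(h)\le(D+2N+(\pi_j-\frac32)D)/D\le\pi_j$.
3. Move $j$ to feed 2. This is safe because (4) gives $F(h)\le1+c_j/D$.
4. Move $j$ to feed 3 and undo step 1. This is safe by (4).

We reach $\mathcal O_{X\cup\{j\}}$. A deactivation is obtained by reversing such a transition.

For the converse, take two feasible orientations $\mathcal O$ and $\mathcal O'$ which differ only in that $j$ is in state draw 2 in $\mathcal O$ and feed 2 in $\mathcal O'$. By (3), and because $HN/D<1/2$,
$$F_{\mathcal O}(h)\ge1+\Big(\pi_j-\frac32\Big)\frac D{D+N}>\pi_j-1\ge2 .$$
Every $\theta_2$ is less than 2. So every active $j'\ne j$ is in state feed 3 and satisfies $r_{j'}>\pi_j-1$. This is (G1).

Let $Z$ be the set of inactive items $j'\ne j$ with $\ell_{j'}\le\pi_j$. None of them is in state feed 0, because its $\theta_0$ is at most $\pi_j-1$. Hence each $j'\in Z$ draws at least $\omega_{j'}-1$, in both orientations. By Fact 2 and (3),
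$$1+\frac{c_j}D\ \ge\ F_{\mathcal O'}(h)\ \ge\ \frac{D+N+\omega(Z)-|Z|}{D+N-|Z|}\ \ge\ 1+\frac{\omega(Z)}{D+N}.$$
Thus $\omega(Z)\le c_j+c_jN/D<c_j+1$. As $\omega(Z)$ and $c_j$ are integers, (G2) holds. ∎

By Facts 1 and 3, there is a safe transition from $\mathcal O_\emptyset$ to $\mathcal O_{\{o\}}$ if and only if $\Phi$ is true. Finally, multiply all powers and productions by $4D$. They become integers of order $O(HD^2)$, and no load changes. The resulting restricted network, which we call $T_\Phi$, is built in polynomial time. This proves Theorem 1. ∎

**Theorem 2.** *For every $n\ge1$, there is a restricted network with $O(n^2)$ nodes and data polynomial in $n$ in which two feasible orientations are joined by a safe transition, but by none with fewer than $2^n$ reversals.*

*Proof.* Take $T_\Phi$ for $\Phi=\forall x_1\cdots\forall x_n\,(x_1\vee\neg x_1)$, with the orientations $\mathcal O_\emptyset$ and $\mathcal O_{\{o\}}$. The formula is true, and $N$ and $H$ are $O(n)$. By Fact 3, a safe transition contains one reversal for each move of a play that activates $o$. Apply Fact 1(b). ∎

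The next two theorems use the fact that loads in $T_\Phi$ cannot be arbitrarily close to 1. Let $\Lambda$ be the largest production of $T_\Phi$, and set
$$\eta=\frac1{60^6(D+N)\Lambda}.$$
The integer $1/\eta$ is polynomial in the size of $\Phi$.

**Lemma 2.** *In an admissible orientation of $T_\Phi$, every load other than 1 differs from 1 by at least $\eta$.*

*Proof.* A path contains at most six nodes other than $h$. Each of them has $\delta\le5$, so its $\delta$ divides 60. By (1), every flow is a multiple of $1/(60^6\delta(h))$. The productions are integers not exceeding $\Lambda$. ∎

**Theorem 3.** *IMPROVE is PSPACE-complete, even on restricted networks.*

*Proof.* Membership is proved as for SAFE. For hardness, let $u$ and $v_3$ be the nodes of the gadget of $o$ in $T_\Phi$. Add $L=\Lambda/\eta$ to $Prod(u)$, to $Prod(v_3)$ and to the power of the sink of $v_3$. Call the new network $T'$, and take $\mathcal A=\mathcal O_\emptyset$.

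When $v_3$ supplies $u$, the constraint of $v_3$ is unchanged and implies that of $u$. Such an orientation is therefore feasible in $T'$ exactly when it is feasible in $T_\Phi$. In state feed 3, the flows of $u$ and $v_3$ increase by $L/2$ and their productions by $L$, while no other source is affected. Their new loads thus lie between their old loads and $1/2$. Hence every feasible orientation of $T_\Phi$ is feasible in $T'$.

In $T_\Phi$, all the loads of $\mathcal O_\emptyset$ and $\mathcal O_{\{o\}}$ are less than 1, because $y_0<\tau_0$ and $F(h)\le2<\min(\theta_3,H)$ before scaling. By Lemma 2 they are at most $1-\eta$. This bound still holds in $T'$, except for the load $\mu$ of $v_3$ in $\mathcal A$, which satisfies $\mu>1-\Lambda/L=1-\eta$. So in $T'$ we have
$$M(\mathcal O_{\{o\}})<\mu=M(\mathcal A).$$
If $\Phi$ is true, $\mathcal O_{\{o\}}$ can be safely reached, and the instance is positive.

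Conversely, consider a safe transition in $T'$ that decreases the maximum load. Since $\omega_o=1$, we have $F_{\mathcal A}(u)=0$. So the load of $v_3$ is at least $\mu$ whenever $v_3$ supplies $u$, and the transition must reverse $[u,v_3]$.

Consider the first such reversal. Just after it, $F(v_3)$ is larger than it would be in $T_\Phi$, and the arguments of Theorem 1 still apply. The gadget is at level 3 by (2). It does not draw, since (3) would give $F(h)$ a value that overloads every possible supplier of $h$. Just before the reversal, the gadget was therefore in state feed 2. The transition up to that point is safe in $T_\Phi$ and activates $o$. By Facts 3 and 1, $\Phi$ is true. ∎

## 4 Hardness of approximation for min-Peak

In [3], hardness comes from exponentially small differences between flows, and rounding removes it. The differences in our reduction are only polynomially small. The following result is independent of the length of the transitions, since it concerns only the optimal value.

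**Theorem 4.** *Unless P = PSPACE, no algorithm computes the optimal value of min-Peak with relative error $\varepsilon$, or with absolute error $\varepsilon$, in time polynomial in $1/\varepsilon$ and the size of the instance. This holds even on restricted networks.*

*Proof.* Consider $T_\Phi$ with $\mathcal O_\emptyset$ and $\mathcal O_{\{o\}}$. If $\Phi$ is true, the optimal value is at most 1. Otherwise every transition overloads a source, and the optimal value is at least $1+\eta$ by Lemma 2. An estimate of either kind with $\varepsilon=\eta/3$ distinguishes the two cases. ∎

## 5 Approximability of min-Peak

In this section $T$ is any tree network with maximum degree $\Delta\ge1$, and $\rho=(3\Delta-1)/2$. We show that multiplying the productions and capacities by $\rho$ removes every obstruction.

A reversal changes the flow on the whole supplying side of an edge, so overloads could be amplified from node to node. We avoid this in three steps. First, we reduce to the case where the edges to be reversed form a subtree in which every node has a supply from outside. Second, we order these edges so that the partly processed nodes always lie on a path. Third, we show that the excess flow is at least halved at each node of this path.

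### 5.1 Reduction to alternating pairs

Let $K(\mathcal A,\mathcal B)$ be the subgraph formed by the edges on which $\mathcal A$ and $\mathcal B$ differ.

**Definition 3.** A pair of distinct orientations $(\mathcal A,\mathcal B)$ is *alternating* if $K=K(\mathcal A,\mathcal B)$ is connected and no node has, in $\mathcal A$, both an entering arc and a leaving arc of $K$.

**Lemma 3.** *Let $\mathcal A\ne\mathcal B$ be $\lambda$-feasible orientations that do not form an alternating pair. We can find in polynomial time a $\lambda$-feasible orientation $\mathcal O\notin\{\mathcal A,\mathcal B\}$ that agrees with both of them outside $K=K(\mathcal A,\mathcal B)$.*

*Proof.* Suppose first that $K$ is not connected. Then some arc $(u,v)$ common to $\mathcal A$ and $\mathcal B$ has edges of $K$ on both sides. By symmetry, assume $F_{\mathcal A}(v)\le F_{\mathcal B}(v)$. Let $\mathcal O$ follow $\mathcal A$ on $T_v$ and $\mathcal B$ elsewhere. This orientation is admissible. By Lemma 1, its values of $F$ and $C$ equal those of $\mathcal A$ on $T_v$ and are at most those of $\mathcal B$ on $T_u$.

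Suppose now that $K$ is connected, and let $z$ have an entering arc and a leaving arc of $K$ in $\mathcal A$. For each neighbor $u$ of $z$, orient the branch $T_u\cup\{[u,z]\}$ as in $\mathcal A$ if $u$ supplies $z$ in $\mathcal A$, and as in $\mathcal B$ otherwise. The resulting orientation $\mathcal O$ differs from $\mathcal A$ and from $\mathcal B$.

A node supplies $z$ in $\mathcal O$ exactly when it does so in $\mathcal A$ or in $\mathcal B$. In particular $\mathcal O$ is admissible. Every customer $u$ of $z$ in $\mathcal O$ is a customer of $z$ in both $\mathcal A$ and $\mathcal B$. Since $K$ is connected and contains $z$, the branch of $u$ contains no edge of $K$, and its flows are the same in the three orientations. Consequently,
$$C_{\mathcal O}(z)\le\min(C_{\mathcal A}(z),C_{\mathcal B}(z)),\qquad F_{\mathcal O}(z)\le\min(F_{\mathcal A}(z),F_{\mathcal B}(z)).$$
By Lemma 1, the flows in the branch of each supplier of $z$ are at most those of the orientation from which the branch was copied. So $\mathcal O$ is $\lambda$-feasible. ∎

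### 5.2 Ordering the reversals

Fix an alternating pair $(\mathcal A,\mathcal B)$ of $\lambda$-feasible orientations, and let $K=K(\mathcal A,\mathcal B)$. Only edges of $K$ will be reversed. For a node $z$ of $K$, define:

* $k_z$, its degree in $K$;
* $b_z$, its number of suppliers outside $K$, plus one if it is a source;
* $p_z$, the sum of $Pow(z)$ and of the flows of its customers outside $K$;
* $q_z=p_z/(b_z+k_z)$.

By Lemma 1, these numbers do not depend on the orientation of $K$. The number $q_z$ is the flow of $z$ when all its neighbors in $K$ supply it.

In one of $\mathcal A$ and $\mathcal B$, which we call $\mathcal O^z$, the node $z$ supplies all its neighbors in $K$. Each of these neighbors is then supplied by all of its own neighbors in $K$. Therefore
$$\delta_{\mathcal O^z}(z)=b_z\ge1,\qquad C_{\mathcal O^z}(z)=p_z+\sum_{[z,v]\in K}q_v.\tag{5}$$
In particular, every orientation of $K$ gives an admissible orientation of $T$. We call a node *mixed* if it has both a supplier and a customer in $K$.

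**Lemma 4.** *We can compute in polynomial time an order of the edges of $K$ such that, when they are reversed in this order starting from $\mathcal A$, the following properties hold at all times.*

* *(a) If $(z,v)$ and $(v,v')$ are arcs of $K$, then $q_{v'}\le q_z$.*
* *(b) Every node has at most two mixed neighbors.*

*Proof.* At each node $v$, sort the incident edges of $K$ by the value of $q$ at their other end. Use the nonincreasing order if these edges leave $v$ in $\mathcal A$, and the nondecreasing order otherwise. Any global order that respects all these local orders satisfies (a).

Root $K$ at any node. Define a list $\mathcal L(v)$ recursively: take the sorted list of $v$, and replace each edge leading to a child $v'$ by the list $\mathcal L(v')$, which contains that edge. Then $\mathcal L(v)$ contains exactly once each edge of $K$ with an end in the subtree rooted at $v$. We use the list of the root. It respects all the local orders, and each $\mathcal L(v)$ is a contiguous block of it.

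When $v$ is mixed, the block $\mathcal L(v)$ has been started but not finished. The blocks of two nodes are disjoint unless one node is an ancestor of the other. So at any time the mixed nodes lie on one path from the root, which gives (b). ∎

### 5.3 Bounding the overload

**Lemma 5.** *Every orientation of the transition of Lemma 4 is $\rho\lambda$-feasible.*

*Proof.* Fix one of these orientations. For a node $v$ of $K$, let $\Gamma(v)$ be its set of customers in $K$, and let $e(v)=F(v)-q_v$ be its *excess*. Since $\delta(v)=b_v+k_v-|\Gamma(v)|$ and $p_v=(b_v+k_v)q_v$, we have
$$\delta(v)\,e(v)=\sum_{v'\in\Gamma(v)}\big(q_v+F(v')\big)=\sum_{v'\in\Gamma(v)}\big(q_v+q_{v'}+e(v')\big).$$
In particular $e(v)\ge0$. Moreover, $e(v)=0$ if $v$ has a supplier in $K$ and is not mixed.

Let $(z,v)$ be an arc of $K$. Then $\delta(v)\ge b_v+1\ge2$ and $|\Gamma(v)|\le\Delta-1$. By Lemma 4(a),
$$e(v)\le\frac{\Delta-1}2\,(q_v+q_z)+\frac12\sum_{v'\in\Gamma(v),\ v'\text{ mixed}}e(v').\tag{6}$$

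We claim that
$$e(v)\le(\Delta-1)(q_v+q_z)\quad\text{for every arc }(z,v)\text{ of }K\text{ such that }z\text{ is mixed}.\tag{7}$$
We use induction on the length of a longest directed path starting at $v$. If $v$ is not mixed, then $e(v)=0$. Otherwise, as $z$ is mixed, Lemma 4(b) shows that $v$ has at most one mixed customer $v'$. The induction hypothesis applies to $(v,v')$. With Lemma 4(a), it gives $e(v')\le(\Delta-1)(q_v+q_z)$. Substituting in (6) proves (7).

Now let $(z,v)$ be any arc of $K$. The node $v$ has at most two mixed customers. If it has one, then $v$ is itself mixed. So (7) and Lemma 4(a) bound the excess of each of them by $(\Delta-1)(q_v+q_z)$, and (6) gives
$$e(v)\le\tfrac32(\Delta-1)(q_v+q_z)=(\rho-1)(q_v+q_z).$$

Using $k_zq_z\le p_z$ and (5), we obtain for every node $z$ of $K$
$$C(z)=p_z+\sum_{v\in\Gamma(z)}\big(q_v+e(v)\big)\le C_{\mathcal O^z}(z)+(\rho-1)\Big(k_zq_z+\sum_{[z,v]\in K}q_v\Big)\le\rho\,C_{\mathcal O^z}(z).$$
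Since $\delta(z)\ge b_z$, we also have $F(z)\le\rho F_{\mathcal O^z}(z)$.

Every node outside $K$ lies in a branch attached by one edge to a node $z$ of $K$. If this edge leaves $z$, the flows of the branch are those of $\mathcal O^z$. Otherwise, by Lemma 1, each value of $F$ or $C$ in the branch satisfies
$$\alpha+\beta F(z)\le\rho\,\big(\alpha+\beta F_{\mathcal O^z}(z)\big),$$
so it is at most $\rho$ times its value in $\mathcal O^z$. As every $\mathcal O^z$ is $\lambda$-feasible, the lemma follows. ∎

### 5.4 Main result

**Theorem 5.** *Let $\mathcal A$ and $\mathcal B$ be $\lambda$-feasible orientations of a tree network with maximum degree $\Delta\ge1$. We can compute in polynomial time a transition from $\mathcal A$ to $\mathcal B$ that reverses each edge of $K(\mathcal A,\mathcal B)$ once, reverses no other edge, and has peak at most $\frac{3\Delta-1}2\lambda$. In particular:*

* *(i) min-Peak has a polynomial $\frac{3\Delta-1}{2}$-approximation algorithm;*
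* *(ii) any two $\frac2{3\Delta-1}$-feasible orientations are joined by a safe transition with at most $|T|-1$ reversals.*

*For every $\Delta\ge3$, there are two feasible orientations of a tree with maximum degree $\Delta$ between which every transition has peak at least $\Delta/2$.*

*Proof.* Assume $\mathcal A\neq\mathcal B$. If the pair is not alternating, Lemma 3 replaces it by two pairs $(\mathcal A,\mathcal O)$ and $(\mathcal O,\mathcal B)$, which split the edges of $K(\mathcal A,\mathcal B)$ into two nonempty sets. After fewer than $|T|$ such steps, we obtain a chain of $\lambda$-feasible orientations from $\mathcal A$ to $\mathcal B$ in which consecutive pairs are alternating. Each edge of $K(\mathcal A,\mathcal B)$ changes in exactly one pair. Apply Lemmas 4 and 5 to each pair.

For (i), take the least $\lambda$ for which $\mathcal A$ and $\mathcal B$ are both $\lambda$-feasible. It is a lower bound on the peak of any transition. For (ii), take $\lambda=1/\rho$. The last statement is Example 1. ∎

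**Remark.** The chain built in this proof causes no overload at all. So if all the edges of an alternating pair could be reversed at the same instant, any two feasible orientations of a tree would be joined by fewer than $|T|$ safe operations. The hardness in Section 3 depends on the reversals being performed one at a time.

## 6 Conclusion

Finding a good orientation of a tree and reaching it have very different complexities. Minimizing the maximum load is polynomial [3], while deciding whether it can be safely decreased by single reversals is PSPACE-complete. A capacity margin proportional to the maximum degree removes this difficulty, and a margin of that order is necessary in the worst case.

Three questions remain open. Our reduction uses a node of large degree, so the complexity of SAFE on trees of bounded degree is not settled. Example 1 limits the overload that can be guaranteed, but not the approximation ratio, so min-Peak may still have a constant-factor approximation on all trees. Finally, Lemmas 3 and 4 rely on the tree structure, and we do not know whether the necessary overload is bounded in terms of the degree in networks with cycles.
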